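# The Complexity of the Universal Shortest Path Problem with Non-Negative Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

The universal shortest path problem multiplies the $i$-th largest edge cost of a path by a weight $\lambda_i$ and minimizes the total. We classify this problem on digraphs with non-negative costs, for every fixed, efficiently computable sequence of non-negative weights that does not depend on the path length. The partial sums of the weights define an explicit number $\rho^*\in[1,\infty]$. Every approximation ratio above $\rho^*$ is achievable in polynomial time. Under the almost-everywhere form of the Exponential Time Hypothesis, no ratio below $(1+\rho^*)/2$ is achievable, even on acyclic digraphs. Under this hypothesis we thus characterize the weights that admit an approximation scheme and those that admit a constant ratio. Under the same hypothesis we show that every rational $\rho>1$ is the exact approximation threshold of some weight sequence, and we characterize the weights for which the problem is solvable exactly in polynomial time.

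**Keywords:** Shortest path problem, universal objective function, resource constrained shortest path problem, approximation threshold, complexity classification.

## 1 Introduction

Let $G=(V,E)$ be a digraph with $n$ nodes, $m$ edges, rational costs $c(e)\ge0$, and distinct nodes $s$ and $t$. For a path $P$ with $l(P)$ edges, let $c_{(i)}(P)$ be its $i$-th largest edge cost. A *weight sequence* is a sequence $\lambda=(\lambda_1,\lambda_2,\dots)$ of non-negative rationals in which $\lambda_i$ is computable in time polynomial in $i$. Each weight sequence defines a *universal shortest path problem* over the set $\mathcal P_{st}$ of elementary $(s,t)$-paths, which we call Univ-SPP$[\lambda]$:

$$\min_{P\in\mathcal P_{st}} f_\lambda(P),\qquad f_\lambda(P)=\sum_{i=1}^{l(P)}\lambda_i\,c_{(i)}(P).\tag{1}$$

Special cases include the sum, bottleneck, algebraic sum, $k$-sum, $k$-max and $(k_1,k_2)$-max objectives. Turner [18] solved a list of such cases and, on acyclic digraphs, all cases with a fixed number of blocks of equal weights. We ask how the complexity of (1) depends on an arbitrary weight sequence.

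The answer is stated in terms of the partial sums $\Lambda(x)=\lambda_1+\dots+\lambda_x$. A *dyadic interval* is a set of ranks $(a,a+g]$, where $g\ge1$ is a power of two and $a\ge0$ is a multiple of $g$. For $\rho>1$ we call it *$\rho$-steep* if

$$\Lambda(a+2g)>\rho\,\Lambda(a).\tag{2}$$

Let $T_\rho(h)$ be the number of $\rho$-steep intervals contained in $(0,2^h]$, and put

$$\rho^*=\rho^*(\lambda)=\inf\{\rho>1:\ T_\rho(h)=O(h)\},\qquad \inf\emptyset=\infty.\tag{3}$$

Let $\alpha^*$ be the infimum of the ratios within which Univ-SPP$[\lambda]$ can be approximated in polynomial time. Our main result is that, for every weight sequence,

$$\frac{1+\rho^*}{2}\ \le\ \alpha^*\ \le\ \rho^*.\tag{4}$$

The upper bound is unconditional. The lower bound assumes the almost-everywhere form of the Exponential Time Hypothesis, which is stated in Section 2. So the best possible relative error is determined up to a factor of two. The following examples show the three possible outcomes under this hypothesis.

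- Suppose $\lambda_i=O(\Lambda(i-1)/i)$ for large $i$. Then (2) forces $a=O(g)$, so $\rho^*=1$ and there is a polynomial-time approximation scheme (PTAS). This covers non-increasing weights, periodic weights and polynomials such as $\lambda_i=i$.
- Suppose $\Lambda(x)=\rho^{\lfloor\log x\rfloor}$ for $x\ge1$, where $\rho>1$ is rational. We show that $\alpha^*=\rho^*=\rho$.
- Let $\lambda_i=1$ if $4^{j^2}<i\le4^{j^2}+2^{j^2}$ for some $j\ge1$, and $\lambda_i=0$ otherwise. For any $\rho$ and large $j$, all intervals with $a=4^{j^2}$ and $2^{j^2}\le g\le4^{j^2}$ are $\rho$-steep. Hence $T_\rho(h)=\Omega(h^{3/2})$, and these 0-1 weights admit no constant ratio.

Section 2 discusses earlier work and the results we use. Section 3 gives an algorithm for equality constraints that have to be met with different accuracies. Section 4 proves (4), treats the second example, and classifies the exactly solvable cases. Section 5 concludes. All logarithms are binary.

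## 2 Universal Objectives in Literature

Turner and Hamacher [19] introduced the universal shortest path problem and proved it strongly NP-hard when the weights are unrestricted. The $k$-sum and $k$-max objectives reduce to sum problems by results of Punnen and Aneja [16] and Gorski and Ruzika [9]. For extensions of the $k$-sum technique, see Puerto et al. [15]. The method of Turner [18] fixes the edge at each block boundary and enforces its rank by equality constraints, so the exponent of its running time grows with the number of blocks.

For non-increasing weights, $f_\lambda$ is an ordered norm. Enumerating cost thresholds, an idea of Aouad and Segev [3] developed by Chakrabarty and Swamy [6], then reduces approximation to sum problems; see Chen et al. [7]. The latter also give an $O(\log\log n)$-approximation for paths under any monotone symmetric norm. These results rely on convexity, which fails as soon as some $\lambda_i<\lambda_{i+1}$. Ordered averages and norms of *scenario* costs form a different model [5, 13].

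For a fixed number of resources, rounding and dynamic programming give paths that nearly meet all budgets (Warburton [20], Papadimitriou and Yannakakis [14]). We need a growing number of resources. To handle them we combine this rounding with the error-steering argument behind Blackwell's approachability theorem [4].

Our lower bounds split a formula among a few players and compare their assignments through codes. This idea comes from Abboud et al. [1] and Karthik et al. [12]. Section 4.4 also uses a multi-prover test in the manner of Feige [8]. The new task is to carry out such comparisons with whatever weights are given.

The Exponential Time Hypothesis (ETH) [11] says that there is $\kappa>0$ such that every algorithm for 3-SAT needs worst-case time at least $2^{\kappa N}$ on formulas with $N$ clauses, for infinitely many $N$. A weight sequence may be difficult only on a sparse set of scales. We therefore use the stronger *almost-everywhere* form, **ETH$_{\rm ae}$**, which asserts the same bound for all sufficiently large $N$.

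We use two published results.

**Fact 1** (Alon et al. [2]). *For every $\delta>0$ and finite alphabet $\Sigma$ there are a finite alphabet $\Sigma'$ and polynomial-time computable maps $\Sigma^\ell\to\Sigma'^\ell$, $\ell\ge1$, under which the images of distinct words differ in at least $(1-\delta)\ell$ positions.*

This is the existence of explicit codes of constant rate and relative distance $1-\delta$. To obtain length exactly $\ell$, repeat each letter of the codeword $\ell$ times and cut the result into $\ell$ equal segments, each of which is determined by boundedly many letters. A larger $\Sigma$ is handled by encoding each bit position of its letters separately.

A *projection game* is a bipartite graph with a label set at each vertex and a map $\pi_e$ from left labels to right labels on each edge $e$. Its *value* is the largest fraction of edges on which a labeling agrees with $\pi_e$.

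**Fact 2** (Guruswami et al. [10], combined with parallel repetition [17]). *Assume ETH and let $\varepsilon>0$. No algorithm with running time $\varphi(k)L^{O(1)}$, $\varphi$ computable, distinguishes value $1$ from value at most $\varepsilon$ for projection games with $k$ edges and at most $L$ labels per vertex.*

Finally, we extend $f_\lambda$ to walks by counting edges with multiplicity. Then

$$f_\lambda(W)=\int_0^\infty\Lambda\big(\#\{e\in W:\ c(e)>\tau\}\big)\,d\tau.\tag{5}$$

Thus edges of cost zero have no effect, and deleting cycles or lowering costs cannot increase $f_\lambda$.

## 3 Resource Constrained Shortest Path Problems

In this section $G$ is acyclic and may have parallel edges. With integer resources, equality constraints $r^k(P)=R^k$ are handled by a dynamic program with $\prod_k(R^k+1)$ states per node [18]. We show that a polynomial in this quantity and the input size suffices for rational resources, if an additive error of one is allowed. Scaling then gives each constraint its own accuracy.

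**Definition 1.** A *system* consists of resources $r^k:E\to\mathbb Q_{\ge0}$ with bounds $R^k\ge0$, for $k=1,\dots,K$. A path between any two nodes is *bounded* if $r^k(P)\le R^k$ for all $k$. A set of paths *represents* the system if, for every bounded path $P$, it contains a path $P'$ with the same end nodes such that

$$c(P')\le c(P)\quad\text{and}\quad|r^k(P')-r^k(P)|\le1\ \text{ for all }k.\tag{6}$$

**Lemma 1.** *Let $\mathcal Q$ be a set of paths and $q$ a positive integer. Suppose that for every bounded path $P$, some concatenation $P'$ of at most $q$ paths of $\mathcal Q$ has the same end nodes and satisfies (6) with $1/2$ in place of $1$. Put $\Pi=\prod_k(2q(R^k+1)+1)$. Then a representing set of at most $n^2q\Pi$ paths can be computed in time polynomial in $\Pi$, $q$, $|\mathcal Q|$ and the input size.*

*Proof.* Round the consumptions of each path in $\mathcal Q$ down to multiples of $1/(2q)$. By dynamic programming, find a cheapest concatenation for each pair of end nodes, each number of parts up to $q$, and each rounded consumption vector with entries at most $R^k+1$. Two concatenations with the same rounded vector differ by at most $1/2$ in each resource. □

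The next lemma trades many resources with small bounds for few resources with larger bounds.

**Lemma 2.** *Let $b\ge256$ be an integer. Suppose that $d$ resources of a system, called small, have bounds at most $b$. One can list at most $b^{4d}$ auxiliary systems with the following properties.*

*(a) Each consists of the remaining resources and their bounds, multiplied by $b^9$, and of at most $3\lceil d/b\rceil$ new resources with bound $b^{12}$.*

*(b) If $\mathcal Q$ contains all edges and a representing set for each auxiliary system, then the assumption of Lemma 1 holds with $q=3b^6$.*

*Proof.* Divide the small resources into $p=\lceil d/b\rceil$ groups $\Gamma$ of size at most $b$. Put $\theta=b^{-3}$ and $\eta=b^{-9}$. An auxiliary system is specified by a set $X$ of at most $p$ small resources and a vector $w\in[-1,1]^d$ whose entries are multiples of $\theta$. Its new resources are $b^9$ times

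$$r^k\ \ (k\in X),\qquad\sigma_\Gamma=\sum_{k\in\Gamma}r^k,\qquad\psi_\Gamma=\sum_{k\in\Gamma}(1+w_k)r^k,\tag{7}$$

where $\Gamma$ runs over all groups. There are at most $2^d(2b^3+1)^d\le b^{4d}$ choices. Every subpath of a bounded path is bounded in every auxiliary system.

Let $P$ be bounded, and call $\sum_\Gamma\sigma_\Gamma$ the *mass*. The mass of $P$ is at most $pb^2$. Repeatedly cut off the longest non-empty prefix of mass at most $pb^{-4}$, or a single edge if there is no such prefix. Any two consecutive pieces have total mass above $pb^{-4}$, so there are at most $3b^6$ pieces.

We keep the pieces that are single edges and replace the others one at a time. For each group $\Gamma$, let $z\in\mathbb R^\Gamma$ be the change in consumption caused so far. We show by induction that $\|z\|_2\le1/2$.

Let $P_0$ be the next piece. Call a group *heavy* if $\sigma_\Gamma(P_0)>\theta$. At most $p/b$ groups are heavy, so their members form an admissible set $X$. Obtain $w$ by rounding the current vectors $z$ to multiples of $\theta$. Replace $P_0$ by its representative $P_0'$ in the auxiliary system $(X,w)$.

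Fix a group and put $\Delta_k=r^k(P_0')-r^k(P_0)$ for $k\in\Gamma$. Both $\sigma_\Gamma$ and $\psi_\Gamma$ change by at most $\eta$, and consumptions are non-negative. Therefore

$$\langle w,\Delta\rangle\le2\eta,\qquad\|\Delta\|_1\le2\sigma_\Gamma(P_0)+\eta.\tag{8}$$

If $\Gamma$ is not heavy, then $\|\Delta\|_1\le3\theta$, and $\|z\|_2^2$ increases by

$$2\langle z,\Delta\rangle+\|\Delta\|_2^2\le4\eta+5\theta\|\Delta\|_1\le10\theta\sigma_\Gamma(P_0)+5\eta.\tag{9}$$

If $\Gamma$ is heavy, then $\|\Delta\|_2\le b\eta$ and the increase is at most $2b\eta$. Summing over the pieces replaced so far gives

$$\|z\|_2^2\le10\theta b^2+3b^6\cdot2b\eta=10/b+6/b^2<1/4.$$

This completes the induction. Each remaining resource changes by at most $3b^6\eta<1/2$ in total, and the cost does not increase. □

**Theorem 1.** *On acyclic digraphs, a representing set can be computed in time $2^{O(\Phi)}$ times a polynomial in the input size, where $\Phi=\sum_k\log(R^k+2)$.*

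*Proof.* Assume $K\ge1$. Put $b_0=256$ and $b_{i+1}=b_i^{24}$. The *stage* of an original resource is the least $i$ with $R^k\le b_i^{1/2}$. Let $K_i$ be the number of resources of stage $i$.

We apply Lemma 2 recursively, with $b=b_i$ at depth $i$. At that depth the surviving original resources have been multiplied by $\prod_{j<i}b_j^9\le b_i^{1/2}$. We declare small the original resources of stage $i$ and the resources created at depth $i-1$. All of them have bounds at most $b_i$. Their number is at most $d_i$, where

$$d_0=K_0,\qquad d_i=K_i+3\lceil d_{i-1}/b_{i-1}\rceil.$$

We stop at the first depth $i^*$ with $b_{i^*}\ge2^{2\Phi}$. There every resource is small.

The definitions give $\sum_iK_i\log b_i=O(\Phi)$ and $\sum_{i\le i^*}\log b_i=O(\Phi)$. Moreover,

$$d_i\log b_i\le(K_i+3)\log b_i+\tfrac{72}{256}\,d_{i-1}\log b_{i-1}.$$

Hence

$$\sum_{i\le i^*}d_i\log b_i=O(\Phi).\tag{10}$$

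By (10), the recursion creates $2^{O(\Phi)}$ systems, and $d_{i^*}=O(1)$. At depth $i^*$ we apply Lemma 1 with $\mathcal Q=E$ and $q=n$, so that $\Pi\le(nb_{i^*})^{O(1)}$.

At depth $i<i^*$ we apply Lemma 1 as in Lemma 2(b). A small resource contributes a factor $b_i^{O(1)}$ to $\Pi$. Any other resource has original bound $R^k>b_i^{1/2}$ and contributes $(R^k)^{O(1)}$. Thus $\Pi=2^{O(\Phi)}$. All numbers have polynomial encoding length. □

## 4 Classification of Universal Shortest Path Problems

We first prove the upper bound in (4). The lower bound is proved separately for finite and infinite $\rho^*$. The last two subsections treat exact thresholds and exact solvability.

### 4.1 The Approximation Algorithm

Fix a rational $\rho>1$, and put $h=\lceil\log n\rceil$ and $T=T_\rho(h)$. Build a binary tree with root $(0,2^h]$ by halving every $\rho$-steep interval of length at least two that appears. The tree has at most $2T+1$ nodes. Write its leaves as $J_j=(k_{j-1},k_j]$ with lengths $g_j$, for $j=1,\dots,D$. Each leaf has length one or is not steep. In both cases

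$$\Lambda(x)\le\rho\,\Lambda(k_{j-1}+1)\quad\text{for all integers }0\le x<k_j+g_j.\tag{11}$$

**Lemma 3.** *Let the edges of an acyclic digraph be divided into classes $1,\dots,D$, and let $x_j(P)$ count the edges of $P$ of class at most $j$. Suppose some $(s,t)$-path has $x_j=k_j$ for all $j$. Then an $(s,t)$-path with $|x_j-k_j|<g_j$ for all $j$ can be found in time $2^{O(T)}$ times a polynomial in the input size.*

*Proof.* Label each tree node with the index of the leftmost shortest leaf that it contains. The nodes labeled $j$ form a path from $J_j$ up to some interval $I_j$. These paths partition the tree, so

$$\sum_j\big(1+\log(|I_j|/g_j)\big)\le2T+1.\tag{12}$$

Let $j'$ be the label of the parent of $I_j$. If $I_j$ is the root, put $j'=0$ and $x_0=k_0=0$. Then $|k_j-k_{j'}|\le2|I_j|$. Put $\eta_j=g_j^2/(4|I_j|)$. For $j'\ne0$ we have $g_{j'}\le g_j$ and $|I_{j'}|\ge2|I_j|$, so $\eta_{j'}\le\eta_j/2$.

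Define $r^j(P)=|x_j(P)-x_{j'}(P)|/\eta_j$. This is a resource, since the numerator counts the edges in a fixed range of classes. Its bound is

$$R^j=|k_j-k_{j'}|/\eta_j\le8(|I_j|/g_j)^2.$$

By (12), $\Phi=O(T+1)$. Theorem 1 yields an $(s,t)$-path with $|r^j-R^j|\le1$ for all $j$. Adding the errors along $j,j',j'',\dots$ gives $|x_j-k_j|\le2\eta_j<g_j$. □

**Theorem 2.** *Let $\lambda$ be a weight sequence, and let $\rho>1$ and $\varepsilon\in(0,1]$ be rational. On general digraphs with non-negative costs, Univ-SPP$[\lambda]$ can be approximated within $\rho(1+\varepsilon)$ in time $(2/\varepsilon)^{O(T_\rho(\lceil\log n\rceil)+1)}$ times a polynomial in the input size. In particular, every ratio above $\rho^*$ is achievable in polynomial time.*

*Proof.* Add a loop of cost zero at $t$, and use it to extend an optimal path to a walk $W^*$ with $2^h$ edges. Put $\tau_j=c_{(k_{j-1}+1)}(W^*)$, and define $\omega_j\ge0$ by $\omega_1+\dots+\omega_j=\Lambda(k_{j-1}+1)$. The weights summed in $\omega_j$ multiply costs of at least $\tau_j$. Therefore $\sum_j\omega_j\tau_j\le\mathrm{OPT}$.

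We guess upper bounds for the $\tau_j$. First guess $U$ with $\mathrm{OPT}\le U\le2\,\mathrm{OPT}$. Considering the largest term of (1) shows that such a $U$ is among the numbers $2^p\lambda_ic(e)$ with $0\le p\le h$ and $i\le n$.

Put $u=\varepsilon U/(2D)$ and guess the integers $u_j=\lceil\omega_j\tau_j/u\rceil$, taking $u_j=0$ if $U=0$. Their sum is at most $2D/\varepsilon+D$, so there are $(2/\varepsilon)^{O(D)}$ possibilities. Let $\tau'_j$ be the minimum of $\max_ec(e)$ and all numbers $uu_i/\omega_i$ with $i\le j$ and $\omega_i>0$. The sequence $\tau'$ is non-increasing, and for the correct guess

$$\tau'_j\ge\tau_j,\qquad\sum_j\omega_j\tau'_j\le(1+\varepsilon)\mathrm{OPT}.\tag{13}$$

Form the layered acyclic digraph whose source-sink paths are the $(s,t)$-walks with $2^h$ edges. Give each edge $e$ one parallel copy of class $j$ for every $j$ with $c(e)\le\tau'_j$. Assigning class $j$ to the edges of $W^*$ with ranks in $J_j$ shows that Lemma 3 applies.

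Let $W$ be the walk that it returns, and put $\tau'_{D+1}=0$. Raising the cost of each class-$j$ edge to $\tau'_j$ and using (5) and (11), we obtain

$$f_\lambda(W)\le\sum_j(\tau'_j-\tau'_{j+1})\Lambda(x_j(W))\le\rho\sum_j\omega_j\tau'_j\le\rho(1+\varepsilon)\mathrm{OPT}.\tag{14}$$

Delete the cycles of $W$, and return the best path over all guesses. The last claim follows because $T_\rho$ is non-increasing in $\rho$. □

### 4.2 Rank Tests and the Case of Finite $\rho^*$

Let $0=k_0<k_1<\dots<k_D$ be ranks with $\Lambda(k_1)>0$, and let $\mu$ be a rational probability vector. For a vector $\xi\in\mathbb Z^D$ of *shifts*, put $\xi_0=0$ and

$$F(\xi)=\sum_{j=1}^D\mu_j\frac{\Lambda(k_j+\xi_j)}{\Lambda(k_j)}.\tag{15}$$

Note that $F(0)=1$.

**Lemma 4.** *Suppose that each of finitely many players $u$ has a finite non-empty set of options $o$, each with a vector $\xi(o)\in\mathbb Z^D$. Let $m_{uj}$ be the maximum of $|\xi_j(o)-\xi_{j-1}(o)|$ over the options of $u$, and assume $\sum_um_{uj}\le k_j-k_{j-1}$ for all $j$. Then one can construct an acyclic digraph with $O(k_D)$ edges per option whose $(s,t)$-paths correspond to the choices of one option per player. The objective value of a path is $F$ at the sum of the chosen vectors.*

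*Proof.* An edge of class $j$ has cost $\sum_{i\ge j}\mu_i/\Lambda(k_i)$. Represent option $o$ of player $u$ by a path with one edge of cost zero and $m_{uj}+\xi_j(o)-\xi_{j-1}(o)$ edges of class $j$, for each $j$. Put the options of each player in parallel and the players in series. Append a fixed path with $k_j-k_{j-1}-\sum_um_{uj}$ edges of class $j$. A choice with sum $\xi$ then has $k_j+\xi_j$ edges of class at most $j$, and (5) gives the claim. □

**Definition 2.** Let the coordinates $1,\dots,d$ be partitioned into blocks. A vector $y\in\mathbb Z^d$ is *$\delta$-dense* if the blocks on which it is not identically zero contain at least $(1-\delta)d$ coordinates, and at least a fraction $1-\delta$ of the entries in each of these blocks is non-zero.

A *$(\delta,M)$-test* of dimension $d$ and gap $\gamma$ consists of such a partition, ranks and weights as in (15), and integer linear forms $\xi_1,\dots,\xi_D$ on $\mathbb Z^d$ such that

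1. $M\|\xi_j-\xi_{j-1}\|_1\le k_j-k_{j-1}$ for all $j$, where the norm is that of the coefficient vector;
2. $F(\xi(y))\ge\gamma$ for every $\delta$-dense $y\in\{-M,\dots,M\}^d$.

We say that $\lambda$ *has large tests of gap $\gamma$* if there are $\delta\in(0,1)$ and $C$ with the following property. For every positive integer $M$, some algorithm takes $h$ and, in time $O_M(2^{Ch})$, outputs a $(\delta,M)$-test of gap $\gamma$ with $k_D\le2^h$, whose dimension $d(h)$ is such that $d(h)/h$ is unbounded. The algorithm may report failure for some $h$, in which case $d(h)=0$.

**Lemma 5.** *Assume ETH$_{\rm ae}$. If $\lambda$ has large tests of gap $\gamma$, then no polynomial-time algorithm approximates Univ-SPP$[\lambda]$ within a ratio $\alpha<\gamma$, even on acyclic digraphs.*

*Proof.* Fix an integer $Q\ge2$ and put $R=\binom Q2$. Given a 3-SAT formula with $N$ clauses, distribute the clauses evenly among $Q$ players. An option of a player is an assignment to the variables of its clauses that satisfies these clauses. Each player has at most $8^{\lceil N/Q\rceil}$ options, and we may assume that each has at least one.

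For any partition of $d$ coordinates into blocks, define $\mathrm{enc}:\{0,1\}^d\to\{0,\dots,p-1\}^d$ by applying Fact 1 first to the whole word and then to each block of the result. Here $p$ depends only on $\delta$. For $A\ne B$, the vector $\mathrm{enc}(A)-\mathrm{enc}(B)$ is $\delta$-dense.

Compute the test for $M=2p^R$ and $h=\lfloor N/Q\rfloor$. For infinitely many $N$, its dimension $d$ is at least $3N$. For the other $N$, decide the formula by exhaustive search.

Number the pairs of players $i=0,\dots,R-1$. Let $A_i,B_i\in\{0,1\}^d$ be the values that the two players of pair $i$ give to their common variables, padded with zeros. Put

$$y=\sum_{i=0}^{R-1}p^i\big(\mathrm{enc}(A_i)-\mathrm{enc}(B_i)\big).\tag{16}$$

This is a sum of one vector per player. In each coordinate, the largest absolute contributions of the players add up to at most $M$. By condition 1, Lemma 4 gives a digraph whose paths have the values $F(\xi(y))$.

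If the formula is satisfiable, some path has $y=0$ and value $1$. Otherwise every path has $A_i\ne B_i$ for some $i$. By uniqueness of base-$p$ expansions, the support of $y$ is the union of the supports of the differences in (16). So $y$ is $\delta$-dense, and every path has value at least $\gamma$.

An $\alpha$-approximation therefore decides the formula. For infinitely many $N$ it does so in time $O_Q(2^{C'N/Q})$, where $C'$ does not depend on $Q$. For large $Q$ this contradicts ETH$_{\rm ae}$. □

**Lemma 6.** *If $1<\rho^*<\infty$, then $\lambda$ has large tests of every gap $\gamma<(1+\rho^*)/2$.*

*Proof.* Choose rationals $1<\rho<\rho^*<\sigma\le\rho^2$ and $\delta>0$ with $(1-\delta)(\rho+\rho/\sigma)/2\ge\gamma$. Then $T_\sigma(h)=O(h)$, while $T_\rho(h)/h$ is unbounded. Call a dyadic interval $(a,a+g]$ *calm* if

$$a\ge g\quad\text{and}\quad\Lambda(a+2g)\le\sigma\Lambda(a-g).\tag{17}$$

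Dyadic subintervals of calm intervals are calm. If $a\ge g$ and (17) fails, then the dyadic interval of length $2g$ with left end $a-g$ or $a-2g$ is $\sigma$-steep. So at most $2T_\sigma(h)+h+1=O(h)$ intervals in $(0,2^h]$ are not calm. Consequently there are $O(h)$ maximal calm intervals in $(0,2^h]$.

A calm interval contains at most two $\rho$-steep intervals of each length. Indeed, among three of them, the first and the last would together raise $\Lambda$ by a factor above $\rho^2\ge\sigma$, contradicting (17). For each maximal calm interval $I$, choose a shortest $\rho$-steep subinterval $J$ and put $\ell(I)=\log(|I|/|J|)$. Put $\ell(I)=0$ if there is none. Then

$$\sum_I\ell(I)\ge T_\rho(h)/2-O(h).\tag{18}$$

Number the maximal calm intervals from left to right. Keep the odd-numbered or the even-numbered ones, whichever carry at least half of this sum. Put $\beta=2M+1$ and $d(I)=\lfloor(\ell(I)-2)/\log\beta\rfloor$, and discard the intervals with $d(I)<1$.

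By (17), the dyadic intervals of length $|I|/2$ on either side of a calm interval $I$ are calm. They lie in the maximal calm intervals adjacent to $I$. Hence any two kept intervals $I,I'$ are at distance at least

$$\max\{|I|,|I'|\}/2\ge(|I|+|I'|)/4.\tag{19}$$

Sort the kept intervals by non-increasing $d(I)$ and pair consecutive ones, dropping the last if their number is odd. Give each pair $d'=\min\{d(I),d(I')\}$ coordinates $y_0,\dots,y_{d'-1}$ of its own. The total number of coordinates satisfies

$$d\ge\tfrac12\Big(\sum_Id(I)-h\Big)\ge\Omega_M(T_\rho(h))-O(h).$$

All blocks are singletons. For each interval $I$ of a pair, take the left end $k$ of its subinterval $J$ as a rank. Give it the weight $d'/(2d)$ and the form

$$\xi(y)=\pm\,2|J|\sum_{i<d'}\beta^iy_i,\tag{20}$$

with opposite signs for the two members of the pair. Then $M\|\xi\|_1\le|J|\beta^{d'}\le|I|/4$. Condition 1 follows from (19) and, for the first rank, from $a\ge g$ in (17). Also $\Lambda(k)>0$, by (17) and the steepness of $J$.

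Let $y\in\{-M,\dots,M\}^d$. If the coordinates of a pair are not all zero, the sum in (20) is a non-zero integer. One member of the pair then has shift at least $2|J|$, so its quotient in (15) is at least $\rho$. The other member, with $I=(a,a+g]$, satisfies

$$\Lambda(k+\xi)\ge\Lambda(a-g)\ge\Lambda(a+2g)/\sigma\ge(\rho/\sigma)\Lambda(k).$$

For $\delta$-dense $y$, such pairs have total weight at least $1-\delta$. Thus $F(\xi(y))\ge\gamma$. □

### 4.3 The Case of Infinite $\rho^*$

Steep intervals may now form nested clusters, and a large shift of one rank forces its neighbors to move with it. A negative shift of a whole cluster can then hide positive shifts inside it. We prevent this by coupling clusters in a laminar way.

In a rooted forest, the *size* of a node is the number of nodes in its subtree. A *bundle* is a positive even number of downward paths of equal length such that their first nodes are pairwise incomparable and, for some $\theta$, all their nodes have size in $(\theta/2,\theta]$. Its *shadow* is the union of the subtrees rooted at the first nodes. A bundle lies *above* another if its shadow contains the other's shadow and its nodes have larger size than the other's nodes.

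**Lemma 7.** *Consider a forest with $Z$ nodes in which every downward path has at most $H$ nodes, where $Z\ge2^{25}H$. In polynomial time one can find node-disjoint bundles that together contain at least $Z/128$ nodes, such that any two have disjoint shadows or one lies above the other.*

*Proof.* The lowest nodes of size above $2H$ have disjoint subtrees, so there are at most $Z/(2H)$ of them. Hence at most $Z/2$ nodes have size above $2H$. Therefore, for some residue modulo $8$, at least $Z/16$ nodes of size at most $2H$ have $\lceil\log(\text{size})\rceil$ in that residue class. Mark all nodes with this residue. Let $\theta_0\in[2H,512H]$ be a power of two whose exponent has the same residue.

We prove the following claim for $\theta=\theta_0/256^i$ by induction on $\theta$.

*Consider disjoint full subtrees, each of size at most $\theta$, with $W$ nodes in total, of which $X$ are marked. They contain a family of bundles of the required kind with at least $X/4-2\sqrt{\theta W}$ nodes.*

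For $\theta<1$ there are no subtrees. Otherwise, in each tree the nodes of size above $\theta/2$ form a possibly empty path starting at the root. Let $Y$ be the total number of nodes on these paths. At most $2W/\theta$ of the paths are non-empty.

If $Y>0$, put $\nu=Y\theta/(4W)$. The paths with fewer than $\nu$ nodes contain at most $Y/2$ nodes in total. For $j\ge0$, let group $j$ consist of the trees whose path has at least $2^j\nu$ and fewer than $2^{j+1}\nu$ nodes. This group has at most $Y/(2^j\nu)$ trees, so its total size is at most $4W/2^j$.

Remove one tree from each group of odd cardinality. The paths of the removed trees have at most $\min\{4\theta,W\}\le2\sqrt{\theta W}$ nodes in total. In each group $j$ that is still non-empty, the first $\lceil2^j\nu\rceil$ nodes of the paths form a bundle. These bundles contain at least $Y/4-\sqrt{\theta W}$ nodes.

All trees outside these groups form one further group. If $Y=0$, this is the only group. In each group, delete the nodes of size above $\theta/256$ and apply the induction hypothesis to that group alone. Exactly $Y$ marked nodes are deleted. The subtracted terms add up to at most

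$$2\sqrt{\theta/256}\,\Big(\sqrt W+\sum_{j\ge0}\sqrt{4W/2^j}\Big)\le\sqrt{\theta W}.\tag{21}$$

The bundle of a group lies above all bundles found inside that group, and different groups give disjoint shadows. This proves the claim.

Apply the claim to the maximal subtrees of size at most $\theta_0$. We obtain at least $Z/64-2\sqrt{512HZ}\ge Z/128$ nodes. □

**Lemma 8.** *If $\rho^*=\infty$, then $\lambda$ has large tests of every gap.*

*Proof.* Fix a rational $\rho>1$. We construct $(1/2,M)$-tests of gap $\rho/2048$. Put $\beta=8M$ and $H=h+1$. We ignore the $\rho$-steep intervals with $\Lambda(a)=0$, of which there are at most two of each length. The *level* of an interval of length $g$ is the least $i$ with $2g\le\beta^i$.

*The ranks.* Start with $S_0=\{0\}$. For $i=1,\dots,H$, obtain $S_i$ from $S_{i-1}$ by scanning the left ends of the $\rho$-steep intervals of level $i$ in $(0,2^h]$. Add a point whenever its distance from all points already present exceeds $\beta^{i+1}$. Write $S_H=\{0=k_0<\dots<k_D\}$. By construction,

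$$\Lambda(k+\beta^i)>\rho\Lambda(k)>0\qquad\text{for }k\in S_i\setminus\{0\}.\tag{22}$$

*The forest.* An *$i$-cluster* is a maximal run of consecutive points of $S_i$ with gaps at most $\beta^{i+1}$. Points added later never fall into these gaps. The nodes of the forest are the pairs $(i,C)$, where $1\le i\le H$ and $C$ is an $i$-cluster not containing $0$. The parent of $(i,C)$ is $(i+1,C')$ with $C'\supseteq C$, provided that this is a node. Let $Z$ be the number of nodes. A point added at level $i$ is an $i$-cluster by itself, so $D\le Z$.

Every scanned point of level $i$ lies within $\beta^{i+1}$ of an $i$-cluster. Intervals of level $i$ have length above $\beta^{i-1}/2$. So an $i$-cluster $C$ accounts for $O_M(1+\operatorname{diam}(C)/\beta^{i+1})$ steep intervals.

A gap $k_j-k_{j-1}$ contributes to these diameters only at levels where it is at most $\beta^{i+1}$. It therefore contributes at most $2$ to the sum of all the quotients $\operatorname{diam}(C)/\beta^{i+1}$. There are $Z+H$ clusters over all levels, so

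$$T_\rho(h)=O_M(Z+H).\tag{23}$$

Hence $Z/H$ is unbounded. We report failure if $Z<2^{25}H$, and otherwise apply Lemma 7.

*The test.* Pair the paths within each bundle. For each pair and each position along its paths, introduce one coordinate of $y$. Set $z_v$ equal to this coordinate at the node $v$ of the first path, and to its negative at the corresponding node of the second path. Set $z_v=0$ outside the bundles. The coordinates of one bundle form one block. The dimension is $d\ge Z/256$. Define

$$\xi_j=\sum_{v=(i,C):\ k_j\in C}2\beta^iz_v.\tag{24}$$

To define $\mu$, let each node $(i,C)$ give weight $1/Z$ to the smallest point of $C$.

If a node of level $i$ contains exactly one of $k_{j-1}$ and $k_j$, then $k_j-k_{j-1}>\beta^{i+1}$. There are at most two such nodes per level. Hence $\|\xi_j-\xi_{j-1}\|_1\le8(k_j-k_{j-1})/\beta$, which is condition 1.

*The gap.* Let $y\in\{-M,\dots,M\}^d$ be $1/2$-dense. Call a node $v=(i,C)$ *leading* if $z_v>0$ and $z$ vanishes on all its proper ancestors. For a leading node and $k_j\in C$,

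$$\xi_j\ge2\beta^i-2M\sum_{i'<i}\beta^{i'}\ge\beta^i.$$

By (22), these ranks have quotient at least $\rho$ in (15). Their total weight is at least $\mathrm{size}(v)/Z$. Distinct leading nodes have disjoint clusters.

Call a bundle *active* if its block is not identically zero. Consider an active bundle with no active bundle above it. Suppose it has $q$ paths and parameter $\theta$. An ancestor of one of its nodes can belong to another bundle only if that bundle lies above it. So $z$ vanishes on all ancestors outside the bundle.

At least $q/4$ of its pairs carry a non-zero coordinate. In each such pair, the first non-zero entry is positive on one of the two paths, and this gives a leading node of size above $\theta/2$. The sizes of these leading nodes add up to at least $q\theta/8$, which is at least one eighth of the shadow.

The shadows of these topmost active bundles are disjoint. They contain all nodes of all active bundles, and by density there are at least $d$ such nodes. Therefore $F(\xi(y))\ge\rho d/(8Z)\ge\rho/2048$. □

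**Theorem 3.** *Assume ETH$_{\rm ae}$, and let $\lambda$ be a weight sequence. No polynomial-time algorithm approximates Univ-SPP$[\lambda]$ within a constant ratio $\alpha<(1+\rho^*)/2$, even on acyclic digraphs with non-negative costs.*

*Proof.* Ratios are at least $1$, so there is nothing to prove for $\rho^*=1$. Otherwise combine Lemma 5 with Lemma 6 or Lemma 8. □

Theorems 2 and 3 prove (4) and give the following characterization.

**Corollary 1.** *Under ETH$_{\rm ae}$, Univ-SPP$[\lambda]$ has a PTAS if and only if $\rho^*=1$. It has a polynomial-time constant-ratio approximation if and only if $\rho^*<\infty$.*

### 4.4 Weights with an Exact Threshold

The upper bound in (4) is attained at every rational value above $1$.

**Theorem 4.** *Let $\rho>1$ be rational, and let $\Lambda(x)=\rho^{\lfloor\log x\rfloor}$ for $x\ge1$. Then $\rho^*=\rho$, and under ETH also $\alpha^*=\rho$.*

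*Proof.* If $(a,a+g]$ is $\rho$-steep, then $a=0$ or $(a,a+2g]$ contains two powers of two. In both cases $a<2g$, so $T_\rho(h)=O(h)$. For $1<\sigma<\rho$, every dyadic interval ending at a power of two is $\sigma$-steep, so $T_\sigma(h)=\Omega(h^2)$. Thus $\rho^*=\rho$, and Theorem 2 gives $\alpha^*\le\rho$.

Fix an integer $r\ge2$ and $\varepsilon>0$. Consider a projection game with $k$ edges and at most $L\ge2$ labels per vertex. The players are the left vertices, and their options are their labels.

Choose a right vertex with probability proportional to its degree, and then choose $r$ of its edges $e_1,\dots,e_r$ independently and uniformly. This distribution is uniform on a list of $k'$ tuples, with repetitions, where $k'$ is bounded by a computable function of $k$. Write the right labels as words of length $\ell=\lceil\log L/(rk')\rceil$ over the alphabet $\{0,1\}^{rk'}$. Encode them by Fact 1, with $\delta=\varepsilon$, as words in $\{0,\dots,p-1\}^\ell$. The number $p$ does not depend on $L$.

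For a tuple and a position, let $a_i$ be the letter at that position in the encoding of the label projected along $e_i$. Introduce the $r$ shifts

$$\sum_{i=1}^rr^{a_i}-r^{a_j+1},\qquad j=1,\dots,r.\tag{25}$$

Each is a sum of contributions of single players, whose largest absolute values add up to at most $2r^p$. Over all tuples and positions there are $D=rk'\ell\le\log L+rk'$ shifts. Assign them equal weights and the ranks $2^{h_0+1}-1,\dots,2^{h_0+D}-1$, where $h_0=\lceil\log(4r^p)\rceil$. Lemma 4 applies and gives an instance of size $\varphi(k)L^{O(1)}$ with $\varphi$ computable.

If the game has value $1$, some choice makes all shifts zero and has objective value $1$.

Suppose instead that the value is at most $\varepsilon$, and fix any left labels. For $i\ne j$, the projections along $e_i$ and $e_j$ agree with probability at most $\varepsilon$. Otherwise, labeling each right vertex by the projection along a random incident edge would satisfy more than an $\varepsilon$ fraction of the edges in expectation.

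So for a random tuple and position, the letters $a_1,\dots,a_r$ are pairwise distinct with probability at least $1-r^2\varepsilon$. In that case (25) is positive for the $r-1$ indices at which $a_j$ is not maximal. A positive shift multiplies $\Lambda$ by at least $\rho$. Hence every path has value at least $\rho(1-1/r)(1-r^2\varepsilon)$. This can be made arbitrarily close to $\rho$, and Fact 2 completes the proof. □

### 4.5 Exactly Solvable Cases

Call $i$ a *descent* if $\lambda_i>\lambda_{i+1}$, and an *ascent* if $\lambda_i<\lambda_{i+1}$. Let $a_1<a_2<\dots$ be the ascents. Put $a_0=0$, $g_j=a_j-a_{j-1}$ and

$$\Psi(n)=\prod_{j\ge1:\ a_j\le n}(g_j+1).\tag{26}$$

**Theorem 5.** *Let $\lambda$ be a weight sequence. If $\lambda$ has finitely many descents and $\Psi$ is polynomially bounded, then Univ-SPP$[\lambda]$ is solvable in polynomial time on general digraphs with non-negative costs. Otherwise, under ETH$_{\rm ae}$, it is not solvable in polynomial time, even on acyclic digraphs.*

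*Proof.* For the algorithm, add a loop of cost zero at $t$ and optimize over the $(s,t)$-walks with $n$ edges. Let $S_i$ be the sum of the $i$ largest costs of a walk. Then

$$f_\lambda=\lambda_{n+1}S_n+\sum_{i\le n}(\lambda_i-\lambda_{i+1})S_i.\tag{27}$$

For each descent $i\le n$, use the identity $S_i=\min_\theta\big(i\theta+\sum_e\max\{c(e)-\theta,0\}\big)$, where $\theta$ ranges over the edge costs (cf. [16]). There are polynomially many choices of these thresholds.

Let $a_1,\dots,a_q$ be the ascents up to $n$. Their terms in (27) add up to a minimum over the assignments of the edges to classes $1,\dots,q+1$ with exactly $g_j$ edges in class $j\le q$. Here an edge $e$ of class $j$ contributes $-c(e)\sum_{i=j}^q(\lambda_{a_i+1}-\lambda_{a_i})$.

For fixed thresholds we thus have an equality constrained shortest path problem in a layered acyclic digraph. The dynamic program of [18] solves it with $\Psi(n)$ states per node. Deleting the cycles of the best walk gives an optimal path.

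For the lower bound, take the $Q$ players and $R$ pairs from the proof of Lemma 5, with $A_i,B_i\in\{0,1\}^{3N}$. As before, options are parallel paths and players are placed in series. We arrange that the objective is a sum of

- a constant,
- one term $L_u$ for each player $u$, depending only on its option, and
- a non-negative penalty that vanishes exactly when $A_i=B_i$ for all $i$.

We also reserve for each player a rank $k$ with $\lambda_k>0$. Each of its options contains an edge of this rank, whose cost is a base cost minus $L_u/\lambda_k$. This cancels $L_u$. The base costs are spaced so widely that these perturbations do not change the ranks. An optimal path then decides the formula.

*Case 1: there are infinitely many descents.* Choose $R+Q$ descents, any two differing by at least two. Since $\lambda_k>0$ at a descent $k$, we may reserve $Q$ of them for the players. Assign one of the others to each pair. Fill the unused ranks up to these positions with edges on a fixed path.

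For pair $i$ with descent $k$, the two players contribute the edges of ranks $k$ and $k+1$. Their costs are a common base cost plus $A_i$ and $B_i$, respectively, read as integers. Apart from a constant, these edges contribute

$$\tfrac12(\lambda_k+\lambda_{k+1})(A_i+B_i)+\tfrac12(\lambda_k-\lambda_{k+1})\,|A_i-B_i|,\tag{28}$$

which has the required form.

*Case 2: there are finitely many descents and $\Psi$ is not polynomially bounded.* Then $\lambda$ is positive and non-decreasing from some index $i_0$ on. Choose $j_0$ with $a_{j_0}\ge i_0+Q$. Fill the first $a_{j_0}$ ranks with very expensive edges, reserving the ranks $i_0+1,\dots,i_0+Q$ for the players. Let $a_q$ be the last ascent not exceeding $2^{\lfloor N/Q\rfloor}$.

For $j_0<j\le q$, edges of class $j$ have cost $q+1-j$. This class handles $b_j=\lfloor\log(g_j+1)\rfloor$ comparisons of single bits. Since $\log\Psi(2^h)/h$ is unbounded, $\sum_jb_j\ge3NR$ for infinitely many $N$. For these $N$ all required comparisons can be distributed among the classes. Unused places compare $0$ with $0$.

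Suppose comparison number $\ell\in\{0,\dots,b_j-1\}$ of class $j$ is between bits $A$ and $B$. Its two players contribute $2^\ell A$ and $2^\ell(1-B)$ edges of that class. A fixed path contributes $g_j+1-2^{b_j}$ more. The class then has exactly $g_j$ edges if and only if all its comparisons succeed.

Write $a_j+z_j$ for the number of edges of cost at least $q+1-j$. The classes contribute $\sum_j\Lambda(a_j+z_j)$ plus a constant. By convexity of $\Lambda$ beyond $i_0$, and because $a_j$ is an ascent,

$$\Lambda(a_j+z_j)-\Lambda(a_j)-\tfrac12(\lambda_{a_j}+\lambda_{a_j+1})z_j\ge0,\tag{29}$$

with equality only for $z_j=0$. Each $z_j$ is a constant plus a sum of terms of single players. So the objective again has the required form.

In both cases the instance has size $O_Q(2^{C'N/Q})$ with $C'$ independent of $Q$. A polynomial-time algorithm would contradict ETH$_{\rm ae}$ for large $Q$. □

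A bounded number of blocks is therefore sufficient but not necessary. For example, non-decreasing weights whose ascents are the numbers $2^{2^j}$ have infinitely many blocks and satisfy $\Psi(n)=O(n^2)$.

## 5 Conclusion

We have classified the universal shortest path problem with non-negative costs for all efficiently computable, non-negative weights that are independent of the path length. Under ETH$_{\rm ae}$, the descents and the spacing of the ascents decide exact solvability. The number $\rho^*$ decides whether there is a PTAS or a constant ratio, and it determines the best relative error up to a factor of two. All algorithms are deterministic and work on general digraphs, while all lower bounds hold on acyclic digraphs.

Two questions remain open. First, Theorem 4 shows that the upper bound in (4) is attained, but we do not know whether $\alpha^*=\rho^*$ for every weight sequence. Second, the classification does not cover weights that are negative or depend on the path length, such as those of the balanced and two-sided trimmed-mean objectives in [18].
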